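\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\eop}{\hfill$\Box$}

\begin{document}

\title{Admissible, $D$- and $c$-optimal designs for non-competitive enzyme inhibition models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study locally optimal designs for the non-competitive inhibition model with any number of
substrates and inhibitors. Every admissible design is shown to have at most one support point in
each open face of the design space. For one substrate and one inhibitor this gives sharp bounds
which do not depend on the criterion: four points suffice if both concentration ranges are wide,
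five if one is wide, and six may be needed otherwise. For any number of factors we find the
$c$-optimal design for every vector $c$, and an explicit necessary and sufficient condition for
the one-factor-at-a-time design to be $D$-optimal. For two factors the $D$-optimal design is
determined on every rectangle. These results extend, and for narrow ranges correct, the theorems
of Schorning, Dette, Kettelhake and M\"oller.
\end{abstract}

\section{Introduction}

The law $\eta=VS/(K_m+S)$ of \citet{mm} relates the velocity of an enzymatic reaction to the
substrate concentration $S$. If a non-competitive inhibitor is present at concentration $I$, it
becomes
\begin{equation}\label{two}
\eta=\frac{VS}{(K_m+S)(1+I/K_{ic})}
\end{equation}
[see \citet{segel}]. A three-point $D$-optimal design for this model was given by \citet{bog}.
\citet{sdkm} transformed \eqref{two} into a linear model with regression functions $xy(1,x,y)$ on
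a rectangle. They used this form to prove the optimality of the three-point design and to derive
optimal designs for each of the three parameters. Their $D$-optimality theorem is stated for all
rectangles, and its proof is written out for sufficiently large ones. \citet{chen}, who used
particle swarm optimisation, pointed out that locally $D$-optimal designs for inhibition models
need not be minimally supported.

All these results concern particular criteria. For models with one predictor, complete class
theorems treat all criteria simultaneously [see \citet{yang} and \citet{dm}]. Less is known for
several predictors. If the information depends on the predictors through a single linear
combination, \citet{ss} reduce the problem to the edges of the design space, and \citet{schmidt}
finds $c$-optimal designs for certain vectors $c$. Model \eqref{two} is not of this type, and its
admissible designs can have interior support points. \citet{dly} relate admissibility to that of
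conditional designs, which in our case restricts the support on each line parallel to an axis.

In this paper we use the transformation of \citet{sdkm} for a model with $k$ substrates and
inhibitors, and obtain three results. First, an admissible design has at most one support point in
each open face of the design space. For \eqref{two} it follows that there are at most $4+\nu$
support points, where $\nu\in\{0,1,2\}$ counts the factors with a narrow range, and all three
bounds are attained. Second, for every $k$ a single explicit inequality decides whether the
one-factor-at-a-time design is $D$-optimal. For $k=2$ we also find the optimal design when the
inequality fails. Third, we solve the $c$-optimal design problem for every $c$, every $k$ and all
ranges.

The model is introduced in Section \ref{s2}. Section \ref{s3} contains the transformation and the
results on admissibility. Sections \ref{s4} and \ref{s5} deal with $D$- and $c$-optimality, and
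the theorems are proved in the appendix. Theorem numbers of \citet{sdkm} and \citet{dly} refer to
the arXiv versions.

\section{A non-competitive model with several factors}\label{s2}

Let $C_i\in[C_{i,\min},C_{i,\max}]$, $i=1,\dots,k$, be concentrations, where
$0\le C_{i,\min}<C_{i,\max}<\infty$. Each belongs to a substrate or to an inhibitor, and there is
at least one substrate. We consider
\begin{equation}\label{model}
\eta(C,\theta)=V\prod_{i=1}^kX_i,\qquad
X_i=\begin{cases}C_i/(K_i+C_i)&\text{for a substrate,}\\
K_i/(K_i+C_i)&\text{for an inhibitor,}\end{cases}
\end{equation}
with positive parameters $\theta=(V,K_1,\dots,K_k)^T$. One substrate and one inhibitor give
\eqref{two}. Observations are independent and normal with mean \eqref{model} and a common variance.
A design $\xi$ is a finitely supported probability measure, with information matrix
$$M(\xi,\theta)=\int\frac{\partial\eta}{\partial\theta}
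\Big(\frac{\partial\eta}{\partial\theta}\Big)^Td\xi .$$
Optimality is local, that is, $\theta$ is fixed. A $D$-optimal design maximises
$\det M(\xi,\theta)$. An optimal design for estimating $l^T\theta$ minimises $l^TM^-(\xi,\theta)l$
subject to $l\in\mathrm{Range}(M(\xi,\theta))$.

A design $\xi$ is \emph{admissible} if $M(\xi',\theta)\ge M(\xi,\theta)$ in the Loewner ordering
implies $M(\xi',\theta)=M(\xi,\theta)$. Every design is dominated by an admissible one, as is seen
by maximising the trace over the compact set of dominating information matrices. Hence, for any
criterion that is monotone in the Loewner ordering, it suffices to consider admissible designs
[see \citet{puk}].

\section{A nonlinear transformation and admissible designs}\label{s3}

\subsection{Transformation of the design space}

Let $[\underline X_i,\overline X_i]$ be the range of $X_i$, and put $x_i=X_i/\overline X_i$ and
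$a_i=\underline X_i/\overline X_i$. Up to scaling, these are the coordinates of \citet{sdkm}. The
design space becomes
$$\X=[a_1,1]\times\dots\times[a_k,1],\qquad 0\le a_i<1 .$$
Throughout the paper we write $\one=(1,\dots,1)^T$, $u=\one-x$ and $\pi(x)=x_1\cdots x_k$, and
$e_i$ is the $i$th unit vector of $\mathbb R^k$. We have $\partial\eta/\partial V=\eta/V$ and
$$\frac{\partial\eta}{\partial K_i}=\mp\frac{\eta}{K_i}\,(1-\overline X_i+\overline X_iu_i),$$
with the upper sign for substrates. Thus the gradient equals $A(\theta)f(x)$, where $A(\theta)$ is
a non-singular triangular matrix and
\begin{equation}\label{f}
f(x)=\pi(x)\,(1,u_1,\dots,u_k)^T .
\end{equation}
We may therefore work with designs on $\X$ and the matrices $\tilde M(\xi)=\int ff^Td\xi$.
Admissibility and $D$-optimality are unaffected, and $l^TM^-l=c^T\tilde M^-c$ for
$c=A(\theta)^{-1}l$. The concentrations are recovered from
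\begin{equation}\label{inv}
C_i=\frac{K_iC_{i,\max}x_i}{K_i+C_{i,\max}(1-x_i)}\ \ \text{(substrate)},\qquad
C_i=\frac{K_i+C_{i,\min}}{x_i}-K_i\ \ \text{(inhibitor)}.
\end{equation}

\subsection{Admissible designs}

An \emph{open face} of $\X$ is obtained by imposing, for each $i$, one of the conditions $x_i=a_i$,
$a_i<x_i<1$ or $x_i=1$. Define
$$\K=\Big\{x\in(0,1]^k:\ \sum_{i=1}^k\Big(\frac1{x_i}-1\Big)\le1+\pi(x)\Big\}.$$
A point of $\K$ satisfies $x_i\ge\sqrt2-1$, and equality forces all other coordinates to be $1$.

\begin{theorem}\label{adm}
\begin{enumerate}
\item[(1)] The union of the supports of all admissible designs is $\K\cap\X$.
\item[(2)] An admissible design has at most one support point in each open face of $\X$.
\item[(3)] If $k=2$, an admissible design has at most $4+\nu$ support points, where $\nu$ is the
number of indices $i$ with $a_i>\sqrt2-1$.
\end{enumerate}
\end{theorem}

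Call $\xi$ \emph{irreplaceable} if $\tilde M(\xi')\ge\tilde M(\xi)$ implies $\xi'=\xi$. The next
result shows that none of the bounds in (3) can be lowered, even if a design may be exchanged for
an equivalent one. In particular, there is no rectangle on which three points suffice for all
criteria.

\begin{theorem}\label{sharp}
Let $k=2$. On every rectangle $\X$ there is an irreplaceable design with four support points. For
all sufficiently small $\varepsilon>0$ there are irreplaceable designs with five support points on
$[0,1]\times[1-\varepsilon,1]$ and with six support points on $[1-\varepsilon,1]^2$.
\end{theorem}

\begin{corollary}
In model \eqref{two} with $S_{\min}=I_{\min}=0$, every admissible design has at most five support
points, and at most four if $I_{\max}\ge\sqrt2K_{ic}$.
\end{corollary}

\textbf{Proof.} Here $a_1=0$ and $a_2=K_{ic}/(K_{ic}+I_{\max})$.\eop

\section{$D$-optimal designs}\label{s4}

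\subsection{The one-factor-at-a-time design}

Put $\alpha_i=\max\{a_i,1/2\}$ and $d_i=1-\alpha_i$. Let $\xi^\circ$ be the design with equal
masses at the $k+1$ points $\one,\ \one-d_1e_1,\dots,\one-d_ke_k$. For $0\le a<1$ and
$\alpha=\max\{a,1/2\}$ define
$$\lambda^-(a)=\min_{a\le x<1}\frac{1+x}{x^2(1-x)},\qquad
\lambda^+(a)=\frac{1+\alpha^2}{\alpha^2(1-\alpha)^2},\qquad
B(a)=\frac{\lambda^-(a)}{\lambda^+(a)} .$$
The minimum is attained at $\max\{a,\gamma\}$, where $\gamma=(\sqrt5-1)/2$. Consequently
\begin{equation}\label{B}
B(a)=\begin{cases}
\dfrac{11+5\sqrt5}{2}\cdot\dfrac{\alpha^2(1-\alpha)^2}{1+\alpha^2}&\text{if }a\le\gamma,\\[2ex]
\dfrac{1-a^2}{1+a^2}&\text{if }a\ge\gamma .\end{cases}
\end{equation}
The function $B$ is non-increasing and $B(\gamma)>\gamma^2$.

\begin{theorem}\label{ofat}
Let $k\ge2$, and let $a\le b$ be the two largest of the numbers $a_1,\dots,a_k$. The design
$\xi^\circ$ is $D$-optimal if and only if
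\begin{equation}\label{cond}
b^2\le B(a).
\end{equation}
In this case it is the only $D$-optimal design.
\end{theorem}

For $k=2$ the design $\xi^\circ$ is the one in Theorem 3.1 of \citet{sdkm}. That theorem therefore
holds exactly under the additional condition \eqref{cond}. The condition is satisfied for every $k$
if all $a_i\le(\sqrt2-1)^{1/2}\approx0.6436$, and this constant is best possible. A reduction to
pairs of factors also occurs for gamma models [see \citet{bs}], and a change from three to four
support points for the Cobb--Douglas model [see \citet{gms}].

\subsection{The remaining rectangles}

Let $k=2$, and label the factors so that $a=a_1\le a_2=b$. For
$\lambda\in[\lambda^-(a),\lambda^+(a)]$ let $\zeta$ be the positive root of
$\lambda\zeta^3=\zeta+2$, and define the following functions of $\lambda$:
\begin{gather}
z=\max\{a,\zeta\},\qquad\phi=z^{-2}-1,\qquad
p=\tfrac12\{\lambda(1-z)^2-\phi\},\label{zp}\\
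w=\frac{\phi+p}{3(\phi+2p-p^2)},\qquad\bar w=\frac{p(1+\phi)}{3(\phi+2p-p^2)},\qquad
W=w+\bar w.\nonumber
\end{gather}

\begin{theorem}\label{four}
If $b^2>B(a)$, the equation $W(\lambda)+W(b^2\lambda)=1$ has exactly one solution $\lambda$ in the
interval $(\lambda^-(a)/b^2,\lambda^+(a))$, and the unique $D$-optimal design is
\begin{equation}\label{des4}
\begin{pmatrix}(1,1)&(z(\lambda),1)&(1,b)&(z(b^2\lambda),b)\\
w(\lambda)&\bar w(\lambda)&w(b^2\lambda)&\bar w(b^2\lambda)\end{pmatrix}.
\end{equation}
\end{theorem}

Theorems \ref{ofat} and \ref{four} solve the $D$-optimal design problem for model \eqref{two}. For
$k\ge3$ we do not determine the optimal design when \eqref{cond} fails.

\begin{corollary}
In model \eqref{two} with $S_{\min}=I_{\min}=0$, the design with equal masses at
$$\Big(\frac{K_mS_{\max}}{2K_m+S_{\max}},0\Big),\qquad(S_{\max},0),\qquad
(S_{\max},\min\{K_{ic},I_{\max}\})$$
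is $D$-optimal if and only if $I_{\max}/K_{ic}\ge(50\sqrt5-110)^{1/2}-1\approx0.343$. Otherwise the
$D$-optimal design has four support points.
\end{corollary}

\textbf{Proof.} Apply \eqref{inv} to $\xi^\circ$ and note that $1/B(0)=50\sqrt5-110$.\eop

\medskip
For example, $I_{\max}=K_{ic}/9$ gives $a=0$ and $b=0.9$. After rounding, \eqref{des4} has masses
$0.316$, $0.251$, $0.307$, $0.127$ at $(1,1)$, $(0.518,1)$, $(1,0.9)$, $(0.559,0.9)$. Whenever
$a=0$, the design \eqref{des4} uses three substrate levels. Thus an admissible design need not lie
on a $2\times2$ grid, and the reduction to admissible marginal designs stated in Corollary 3.1 of
\citet{dly} does not hold for this model.

\section{Optimal designs for estimating linear combinations}\label{s5}

Let $c=(c_0,c_1,\dots,c_k)^T\ne0$, and let $c^+,c^-\in[0,\infty)^k$ be the positive and negative
parts of $(c_1,\dots,c_k)^T$. With the convention $0/0=0$, the points
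$$x^+(r)=\one-\frac{c^+}{r+c_0},\qquad x^-(r)=\one-\frac{c^-}{r}$$
belong to $\X$ for all
$$r\ge r_0=\max_{1\le i\le k}\max\Big\{\frac{c_i^+}{1-a_i}-c_0,\ \frac{c_i^-}{1-a_i}\Big\}.$$
Finally, put $\Psi(x)=(k+1-\sum_i1/x_i)/\pi(x)$.

\begin{theorem}\label{copt}
The equation $\Psi(x^+(r))+\Psi(x^-(r))=0$ has at most one root in $(r_0,\infty)$. Let $r^*$ be
this root if it exists, and let $r^*=r_0$ otherwise. There is a unique design minimising
$c^T\tilde M^-(\xi)c$. It is concentrated on $x^+(r^*)$ and $x^-(r^*)$, with masses proportional to
$$\frac{r^*+c_0}{\pi(x^+(r^*))}\qquad\text{and}\qquad\frac{r^*}{\pi(x^-(r^*))},$$
one of which may vanish. The minimum is the square of the sum of these two numbers.
\end{theorem}

Thus two experimental conditions suffice for any linear combination of the parameters, however
many factors there are.

\begin{corollary}\label{ind}
\begin{enumerate}
\item[(1)] Let $\bar x=\max\{a_i,\sqrt2-1\}$. The optimal design for estimating $K_i$ has mass
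$1/(1+\bar x)$ at $\one-(1-\bar x)e_i$ and the remaining mass at $\one$.
\item[(2)] Let $\delta_i=1/\overline X_i-1$, and let $s$ be the largest number with
$x=\one-s\delta\in\K\cap\X$. The optimal design for estimating $V$ has mass $1/\{1+(1+s)\pi(x)\}$
at $x$ and the remaining mass at $\one$.
\end{enumerate}
\end{corollary}

\textbf{Proof.} Up to a factor, the vectors $c$ are $(0,e_i^T)^T$ and $(1,-\delta^T)^T$. In both
cases one of the points $x^\pm(r)$ equals $\one$. Now use that $\Psi(\one)+\Psi(x)\ge0$ if and only
if $x\in\K$, and put $s=1/r^*$ in (2).\eop

\medskip
For $k=2$, Corollary \ref{ind} gives the designs in Theorems 4.1 and 4.2 of \citet{sdkm}, with two
amendments. The weights in the former theorem have to be computed in the scaled coordinates, and in
the latter the second support point has to respect the lower bounds of both factors.

\section{Appendix: Proofs}

\subsection{Quadratic minorants}

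Put $h=\pi^{-2}$, with $h=\infty$ where $\pi=0$. A \emph{minorant} is a polynomial $Q$ of degree at
most two with $Q\ge0$ on $\mathbb R^k$ and $Q\le h$ on $\X$. Its \emph{contact set} is
$Z=\{x\in\X:Q(x)=h(x)\}$. We also need the functions
$$\psi(s)=\frac{(1-s)^{-2}-1}{s}=\sum_{j\ge0}(j+2)s^j,\qquad\chi(s)=\frac{s^2+s-1}{s^3}.$$
The function $\chi$ increases on $(0,1]$, with $\chi(\gamma)=0$, $\chi(0.69)>1/2$ and
$\chi(3/4)=20/27$.

\begin{lemma}\label{contact}
The contact set $Z$ of a minorant $Q$ has the following properties.
\begin{enumerate}
\item[(i)] $Z\subset\K$.
\item[(ii)] If $x,y\in Z$ are distinct and $y\le x$ componentwise, then $y_i<x_i=1$ for some $i$.
\item[(iii)] No three points of $Z$ are collinear.
\item[(iv)] Each open face of $\X$ contains at most one point of $Z$.
\item[(v)] Let $x\in Z$ with $a_i<x_i<1$, and let $x'$ be obtained by replacing $x_i$ by $1$. Then
$-\frac12\frac{\partial Q}{\partial x_i}(x')\ge h(x')\chi(x_i)$.
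\end{enumerate}
\end{lemma}

\textbf{Proof.} We identify a quadratic polynomial in $z$ with the quadratic form in $(z_0,z)$ that
agrees with it for $z_0=1$. Let $\langle\cdot,\cdot\rangle$ be the non-negative definite bilinear
form of $Q$. The representation
$$h(x)=\int_{(0,\infty)^k}e^{-x^T\omega}\,\omega_1\cdots\omega_k\,d\omega$$
shows that $h-Q$ has a positive fourth derivative in every direction, and a positive third
derivative in every direction without positive components.

(i) For $x\in Z$ let $L(z)=\pi(x)\langle(1,z),(1,x)\rangle$. This affine function satisfies
$|L|\le\sqrt Q\le1/\pi$ on $\X$ and $L(x)=1/\pi(x)$. Comparing the derivatives of $L$ and $1/\pi$
at $x$ in the direction $\one-x$ gives
$$-1\le L(\one)\le\frac1{\pi(x)}\Big\{1-\sum_i\Big(\frac1{x_i}-1\Big)\Big\}.$$

(ii) If there is no such $i$, then $g(s)=(h-Q)(x+s(y-x))$ is non-negative on both sides of $s=0$.
Hence $g(0)=g'(0)=0\le g''(0)$, and $g'''>0$ gives the contradiction $g(1)>0$.

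(iii) Suppose that the restriction $g$ of $h-Q$ to a segment in $\X$ has zeros $s_1<s_2<s_3$. Then
$s_2$ is a double zero. By the remainder formula for Hermite interpolation, $g(s)$ has the sign of
$(s-s_1)(s-s_2)^2(s-s_3)$, which is impossible.

(iv) Let $x\ne y$ be contact points in the same open face. We restrict all functions to the affine
hull of this face, so that vectors and sums involve only its free coordinates. The second order
Taylor polynomial of $h$ at $x$ is
$$T_x(z_0,z)=h(x)\Big\{\Big(z_0-\sum v_i\Big)^2+\Big(\sum v_i\Big)^2+\sum v_i^2\Big\},\qquad
v_i=\frac{z_i}{x_i}-z_0 .$$
Since $h-Q$ has local minima with value $0$ at $x$ and $y$, we have $Q\le T_x$ and $Q\le T_y$ as
quadratic forms. Since $Q$ and $h$ have the same value and gradient at $y$,
$$\langle(z_0,z),(1,y)\rangle=h(y)\Big\{z_0-\sum\Big(\frac{z_i}{y_i}-z_0\Big)\Big\}.$$
Put $r_i=x_i/y_i-1$, $s=\sum r_i$ and $R=(1-s)^2+s^2+\sum r_i^2>0$, so that $T_y(1,x)=h(y)R$. Choose
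$z_0=1-2s$ and $z_i=x_i(z_0-r_i)$. Then $v_i=-r_i$ and $z_i/y_i-z_0=-2sr_i-r_i^2$, and therefore
$$T_x(z_0,z)=h(x)R,\qquad\langle(z_0,z),(1,y)\rangle=h(y)R .$$
By the Cauchy--Schwarz inequality, $h(y)^2R^2\le Q(z_0,z)Q(1,y)\le h(x)R\,h(y)$. This says that
$T_y(1,x)\le h(x)=Q(1,x)$. The non-negative quadratic polynomial $T_y-Q$ thus vanishes at $x$ and
$y$, and hence on the line through them. On this line $h-Q$ has a triple zero at $y$ and a double
zero at $x$. By Rolle's theorem its fourth derivative vanishes in between, a contradiction.

(v) As a function of the $i$th coordinate $s$ alone,
$$Q=h(x')\{x_i^{-2}-2x_i^{-3}(s-x_i)+\lambda(s-x_i)^2\}$$
for some $\lambda$. The inequality $Q(x')\le h(x')$ means $\lambda\le(2+x_i)/x_i^3$. Hence the
left-hand side in (v) equals $h(x')\{x_i^{-3}-\lambda(1-x_i)\}\ge h(x')\chi(x_i)$.\eop

\subsection{Proof of Theorem \ref{adm}}

We start with a classical separation argument [see \citet{ks}]. If $\xi$ is admissible, the convex
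set of information matrices does not meet the open convex set $\{\tilde M(\xi)+P:P>0\}$. Hence
there is a non-negative definite $N\ne0$ with $f^TNf\le\int f^TNf\,d\xi$ on $\X$. The right-hand
side is positive and may be taken to be $1$. Then $Q=(1,u^T)N(1,u^T)^T$ is a minorant whose contact
set $Z$ contains the support of $\xi$. Lemma \ref{contact} yields (2) and one inclusion in (1).

Conversely, let $x\in\K\cap\X$ and $c=(1,u^T)^T$. In Theorem \ref{copt}, whose proof is independent
of the present one, we have $r_0=0$ and $\Psi(x^+(0))+\Psi(x^-(0))=\Psi(x)+1\ge0$, so that $r^*=0$.
The one-point design at $x$ is thus the unique $c$-optimal design and is admissible.

For (3), note that by Lemma \ref{contact}(ii) each of the two closed edges through $\one$ contains
at most one point of $Z\setminus\{\one\}$. Hence these edges carry at most three points of $Z$. The
other points lie in $[a_1,1)\times[a_2,1)$. If $(a_1,a_2)$ is among them, it is the only one, again
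by (ii). Otherwise they lie in the interior or in one of the two open edges $x_i=a_i$. Such an edge
meets $\K$ only if $a_i>\sqrt2-1$. By (iv), $|Z|\le4+\nu$ for every minorant.\eop

\subsection{Proof of Theorem \ref{sharp}}

It suffices to find a minorant with a positive definite matrix $N$, whose contact set $Z$ has the
required size and gives linearly independent matrices $f(x)f^T(x)$. Indeed, let $\xi$ have support
$Z$ and let $\tilde M(\xi')\ge\tilde M(\xi)$. Then
$1\ge\mathrm{tr}\,N\tilde M(\xi')\ge\mathrm{tr}\,N\tilde M(\xi)=1$. So the two information matrices
are equal and $\xi'$ is supported in $Z$, which gives $\xi'=\xi$. For $|Z|\le5$ the independence
follows from Lemma \ref{contact}(iii), because any one point is avoided by a pair of lines through
the others.

Write $u=\varepsilon v$. For $s>0$ and $\rho\ge0$ put
$$A_{s,\rho}(t)=\varepsilon^{-2}\{\psi(\varepsilon t)-\psi(\varepsilon s)
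-\varepsilon\psi'(\varepsilon s)(t-s)\}+\rho(s-t).$$
We choose $A_i=A_{s_i,\rho_i}$, $i=1,2$, with $\rho_i>0$ only if the range of $v_i$ is $[0,s_i]$.
Then $A_i\ge0$ on this range, with $s_i$ as its only zero. For points of $\X$ with $v_1,v_2>0$ let
$$G(v)=\frac{A_1(v_1)}{v_2}+\frac{A_2(v_2)}{v_1}
+\frac{\psi(\varepsilon v_1)\psi(\varepsilon v_2)-4}{\varepsilon}.$$
Since $h=(1+u_1\psi(u_1))(1+u_2\psi(u_2))$, the identity
$$h-Q=\varepsilon^3v_1v_2\,(G-\inf G)$$
defines a quadratic polynomial $Q\le h$. In the coordinates $v$, equality holds exactly at $(0,0)$,
$(s_1,0)$, $(0,s_2)$ and at the minimisers of $G$.

Let $\varepsilon\to0$ with $s_i$ fixed and $\rho_i$ bounded. Then $G$ and its gradient converge
locally uniformly to
$$G^0(v)=\frac{A_1^0(v_1)}{v_2}+\frac{A_2^0(v_2)}{v_1}+6v_1+6v_2,\qquad
A_i^0(t)=4(t-s_i)^2+\rho_i(s_i-t),$$
and its gradient, and the power series of $\psi$ shows that $G\ge G^0$. Moreover $Q$ tends to
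$(1+u_1+u_2)^2+2(u_1^2+u_1u_2+u_2^2)$. So $Q$ is a minorant with a positive definite matrix for
small $\varepsilon$. A sequence along which $G^0$ is bounded can approach the axes only at
$(s_1,0)$ or $(0,s_2)$. Therefore the sublevel sets of $G^0$ and $G$ are compact at all levels below
$$g_0=\min\{A_2^0(0)/s_1+6s_1,\ A_1^0(0)/s_2+6s_2\}.$$
Since $|Z|\le4+\nu$, it remains to produce one, two and three minimisers of $G$, respectively.

\emph{Four points.} On $[0,1]^2$ take $A_1=A_2=A_{1,0}$. As $G^0(2/3,2/3)=28/3<10=g_0$, a minimiser
exists for small $\varepsilon$. The four contact points tend to $\one$, so that they eventually lie
in any given rectangle $\X$.

\emph{Five points.} On $[0,1]\times[1-\varepsilon,1]$ take $A_1=A_{7/8,0}$ and at first
$A_2=A_{1,1/2}$. Then $g_0=145/16>9$ and
$$G^0(v_1,1)=9+4(v_1-\tfrac18)^2,\qquad
\frac{\partial G^0}{\partial v_2}(\tfrac18,1)=-\tfrac14,\qquad
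G^0(\tfrac38,\tfrac78)=9-\tfrac1{42}.$$
Hence $g_1=\min_{v_1}G(v_1,1)$ tends to $9$, and the set $E=\{v:v_2<1,\ G(v)\le g_1\}$ is non-empty
for small $\varepsilon$. It also keeps a fixed distance from the line $v_2=1$. Otherwise points of
$E$ would converge to $(1/8,1)$ along a sequence $\varepsilon\to0$, and the negative derivative
would give $G(v)>G(v_1,1)\ge g_1$. Thus $E$ is compact, and
$$\rho=\frac12+\max_{v\in E}\frac{v_1\{g_1-G(v)\}}{1-v_2}$$
is bounded as $\varepsilon\to0$. Replacing $A_2$ by $A_{1,\rho}$ adds $(\rho-\frac12)(1-v_2)/v_1$
to $G$. The new function has minimum $g_1$, attained both on $v_2=1$ and in $E$.

\emph{Six points.} On $[1-\varepsilon,1]^2$ take $A_1=A_2=A_{1,\rho}$ with $2\le\rho\le3$, so that
$g_0\ge12$. The minima of $G^0$ on the edge $v_2=1$ and on the diagonal are
$$12-(6-\rho)^2/16\qquad\text{and}\qquad2\sqrt{40(4+\rho)}-16-2\rho .$$
They are smaller than $11.5$ and are attained only at $(t,1)$ and $(m,m)$, where $t=(2+\rho)/8$ and
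$m^2=(4+\rho)/10$. Their values are $11$ and $10.98\ldots$ for $\rho=2$, and $11.43\ldots$ and
$11.46\ldots$ for $\rho=3$. For small $\varepsilon$ there is therefore a $\rho\in(2,3)$ for which
the corresponding minima of $G$ coincide. By symmetry and Lemma \ref{contact}(iv), an interior
minimiser of $G$ lies on the diagonal. So the common value is $\inf G$, and the contact set is
$$(0,0),\quad(1,0),\quad(0,1),\quad(t',1),\quad(1,t'),\quad(m',m'),$$
where $t'-t\to0$ and $m'-m\to0$. The only conic through the first five points is
$v_1(1-v_1)+v_2(1-v_2)-(1-t')v_1v_2=0$. Since $1-t=\frac54(1-m^2)$, its left-hand side at $(m',m')$
equals $m(1-m)\{2-\frac54m(1+m)\}+o(1)$. This is positive because $0.77<m<0.84$. Hence the six
points do not lie on a conic, which is the required independence.\eop

\subsection{Proof of Theorem \ref{ofat}}\label{pofat}

By the equivalence theorem of \citet{kw}, a design with non-singular $\tilde M$ is $D$-optimal if
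and only if $f^T\tilde M^{-1}f\le k+1$ on $\X$. In that case all $D$-optimal designs have the matrix
$\tilde M$ and are supported where equality holds.

Consider first a single factor $x=1-u\in[a,1]$, and let $\lambda^-(a)\le\lambda\le\lambda^+(a)$.
The function $\psi$ is strictly convex with $\psi'(u)=(2+x)/x^3$. So the maximum in
\begin{equation}\label{m}
m(\lambda)=\tfrac12\max_{0\le u\le1-a}\{\lambda u-\psi(u)\}
\end{equation}
is attained only at $u=1-z$, and $p=(1-z)m$ in the notation \eqref{zp}. It follows that
\begin{equation}\label{par}
P_\lambda(u):=1-2m(\lambda)u+\lambda u^2\le x^{-2},\quad
\text{with equality exactly for }x\in\{1,z\}.
\end{equation}
At $\lambda^-(a)$ we have $m=p=0$. At $\lambda^+(a)$ the identity
$\lambda^+(a)\alpha^3-\alpha-2=(4\alpha-2)/(1-\alpha)^2$ shows that $z=\alpha$, $p=1$ and
$m=1/(1-\alpha)$.

Now put $t_i=u_i/d_i$, $H_i=\alpha_i^{-2}$ and $\lambda_i=\lambda^+(a_i)=(1+H_i)/d_i^2$. Lagrange
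interpolation gives $f^T\tilde M^{-1}(\xi^\circ)f=(k+1)Q/h$, where
$$Q=\Big(1-\sum_it_i\Big)^2+\sum_iH_it_i^2 .$$
If $x_j=\alpha_j$, $x_i<1$ and all other coordinates equal $1$, then
$$h-Q=u_i^2\Big\{H_j\frac{1+x_i}{x_i^2(1-x_i)}-\lambda_i\Big\}.$$
Thus $Q\le h$ at all such points if and only if
\begin{equation}\label{pair}
\alpha_j^2\le B(a_i)\qquad\text{for all }i\ne j .
\end{equation}
Since $B(a_i)\le(1-\alpha_i^2)/(1+\alpha_i^2)$, the inequality for the pair $(i,j)$ implies
\begin{equation}\label{corner}
(1+\alpha_i^2)(1+\alpha_j^2)\le2 .
\end{equation}
Clearly \eqref{pair} implies \eqref{cond}, which is therefore necessary.

Conversely, assume \eqref{cond}. The monotonicity of $B$ and $B(\gamma)>\gamma^2$ give \eqref{pair}
whenever $a_i\le a_j$, and hence \eqref{corner} for all pairs. If $a_i>a_j$, then \eqref{pair}
coincides with \eqref{corner} for $a_i\ge\gamma$, and follows from $B(\gamma)>\gamma^2$ for
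$a_i<\gamma$. So \eqref{pair} holds. The left-hand side of \eqref{corner} is
$$(\alpha_i+\alpha_j)^2+(1-\alpha_i\alpha_j)^2\ge\{1+(\alpha_i+\alpha_j)^2/4\}^2 .$$
As $(\sqrt2-1)^{1/2}<0.644$, we obtain
\begin{equation}\label{sum}
d_i+d_j\ge0.712\quad(i\ne j),\qquad d_i\ge0.212 .
\end{equation}

Suppose that $\Lambda=\max_{\X}Q/h>1$, and let $x$ be a maximiser. It is a contact point of the
minorant $Q/\Lambda$, so $x\in\K$. Relabel the factors so that $1>x_1\ge\dots\ge x_n$ and
$x_{n+1}=\dots=x_k=1$. On the $i$th edge through $\one$ we have $Q=P_{\lambda_i}(u_i)\le h$, and
hence $n\ge2$. From $n(1/x_1-1)\le1+x_1^n$ we get
$$x_1>\tfrac12\quad(n=2),\qquad x_1>0.69\quad(n=3),\qquad x_1>\tfrac34\quad(n\ge4).$$
If $x_1>a_1$, Lemma \ref{contact}(v) gives
\begin{equation}\label{free}
t_2+\dots+t_n\ge1+\Lambda d_1\chi(x_1)h',\qquad h'=(x_2\cdots x_n)^{-2}.
\end{equation}
We derive a contradiction in each of three cases.

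\emph{Case 1: $n=2$.} The possibility $x_1=a_1$ is excluded by \eqref{pair}, so \eqref{free} holds.
If $x_2\ge1/2$, then $t_1,t_2\le1$, and \eqref{free} forces $x_2\le x_1\le\gamma$. Since
$x_iu_i\le\alpha_id_i$ and $(\gamma^{-2}-1)^2>2$, we find $Q\le1+x_1^{-2}+x_2^{-2}<h$. If
$x_2<1/2$, then $x\in\K$ gives $x_1>\sqrt3-1$ and $t_2\le2(2-\sqrt2)<1.2$. Thus
$\chi(x_1)h'>2$, and \eqref{free} yields $d_1<0.1$, contrary to \eqref{sum}.

\emph{Case 2: $n\ge3$ and $x_1=a_1$.} We show that $Q\le h$ on the whole face $x_1=a_1$, by
induction on the number of positive entries among $u_2,\dots,u_k$. For at most one such entry this
follows from \eqref{pair}. Since $a_1>0.69$, inequality \eqref{corner} gives $H_j>2.8$, and in
particular $a_j<\gamma$, for $j\ge2$. By \eqref{pair}, $\lambda_j\le H_1\lambda^-(\gamma)<12H_1$,
and so $d_j^{-2}=\lambda_j/(1+H_j)<3.2H_1$. Let $u_i$ be the smallest positive entry and let
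$U\ge u_i$ be the sum of the others. Raising the $i$th entry from $0$ to $u_i$ increases $Q$ by
$$\lambda_iu_i^2+2u_i\sum_{j\ne1,i}\frac{u_j}{d_id_j}\le H_1u_i(12u_i+6.4U).$$
Since $\psi(s)\ge2e^{3s/2}$ and $e^s\ge es$, it increases $h$ by at least
$$H_1e^{2U}u_i\psi(u_i)\ge2eH_1u_i(2U+\tfrac32u_i)\ge H_1u_i(8.1u_i+10.8U).$$
The second increment is the larger one, which completes the induction.

\emph{Case 3: $n\ge3$ and $x_1>a_1$.} Put $d=\min\{d_1,\dots,d_k,0.356\}\in[0.212,0.356]$ and
$D=0.712-d$. By \eqref{sum} we have $d_j\ge D$, and so $Dt_j\le u_j$, with at most one exception.
An exceptional index has $d_j=d$ and $t_j\le1$, so that $Dt_j\le u_j+D-d$. Multiplying \eqref{free}
by $D$ and writing $U=u_2+\dots+u_n$, we get
$$U-\kappa\chi(x_1)h'\ge\beta ,$$
where $(\beta,\kappa)=(D,dD)$ if the index $1$ is exceptional and $(\beta,\kappa)=(d,D^2)$
otherwise. For $n=3$ we have $\chi(x_1)>1/2$ and $h'\ge s^{-4}$ with $s=1-U/2$. The
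arithmetic-geometric mean inequality $2s+\frac\kappa2s^{-4}\ge\frac52\kappa^{1/5}$ then gives
\begin{equation}\label{n3}
\beta+\tfrac52\kappa^{1/5}-2\le0 .
\end{equation}
For $n\ge4$ we use $\chi(x_1)>20/27$, $h'\ge e^{2U}$ and $e^s\ge1+s$ to obtain
\begin{equation}\label{n4}
2\beta+1+\log(40\kappa/27)\le0 .
\end{equation}
For either choice of $(\beta,\kappa)$, both left-hand sides are concave in $d$. At the end points of
the range of $d$, the pair $(\beta,\kappa)$ is $(0.356,0.356^2)$, $(0.212,0.25)$ or $(0.5,0.106)$.
There the left-hand side of \eqref{n3} exceeds $0.009$, $0.10$ and $0.09$, and that of \eqref{n4}
exceeds $0.03$, $0.43$ and $0.14$. So neither inequality can hold.

Hence $\xi^\circ$ is $D$-optimal. Any $D$-optimal design satisfies $\int\pi^2u_iu_j\,d\xi=0$ for
$i\ne j$, and is therefore supported by contact points on the edges through $\one$. By \eqref{par}
these are the $k+1$ support points of $\xi^\circ$, and the masses are determined by the information
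matrix.\eop

\subsection{Proof of Theorem \ref{four}}

By \eqref{m}, the functions $m(\lambda)$ and $m(\lambda)/\lambda$ are strictly increasing, while
$1-z$ and $\phi$ are non-decreasing. So $p$ increases strictly from $0$ to $1$ on
$[\lambda^-(a),\lambda^+(a)]$. The function $\sigma=3W-1$ satisfies
$$\sigma=\frac{p(\phi+p)}{\phi+2p-p^2},\qquad
\frac{\sigma}{1-\sigma}=\frac{p(\phi+p)}{(1-p)(\phi+2p)} .$$
The last expression increases in $p$ and in $\phi$. Hence $W$ increases continuously and strictly
from $1/3$ to $2/3$, and the equation for $\lambda$ has exactly one solution.

Let $\xi$ be the design \eqref{des4}. Put $y_1=1$, $y_2=b$ and $\lambda_j=y_j^2\lambda$, and write
$u=1-x_1$ and $t=(1-x_2)/(1-b)$. Let $\mu_j$ be the mass of the measure $\pi^2d\xi$ on the line
$x_2=y_j$, and let $\bar u_j$ be the corresponding mean of $u$. The identity
$\phi+2p=\lambda_j(1-z)^2$, with all functions evaluated at $\lambda_j$, gives
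$$\bar u_j=\frac{m(\lambda_j)}{\lambda_j},\qquad
\frac{y_j^2}{3\mu_j}=1-\lambda_j\bar u_j^2,\qquad
\int_{x_2=y_j}(u-\bar u_j)^2\pi^2d\xi=\frac{\sigma(\lambda_j)}{3\lambda}.$$
As $\sigma(\lambda_1)+\sigma(\lambda_2)=1$, the affine functions $1-t$, $t$ and
$u-(1-t)\bar u_1-t\bar u_2$ are orthogonal with respect to $\pi^2d\xi$, with squared norms $\mu_1$,
$\mu_2$ and $1/(3\lambda)$. Hence $f^T\tilde M^{-1}(\xi)f=3Q/h$, where
$$Q=\frac{(1-t)^2}{3\mu_1}+\frac{t^2}{3\mu_2}+\lambda\{u-(1-t)\bar u_1-t\bar u_2\}^2 .$$
On the line $x_2=y_j$ we have $Q=y_j^{-2}P_{\lambda_j}(u)\le h$ by \eqref{par}.

Suppose that $\Lambda=\max_{\X}Q/h>1$. A maximiser $x$ lies in $\K$ and has $b<x_2<1$. Moreover
$b>\gamma$, because $b^2>B(a)\ge B(b)$. Lemma \ref{contact}(v) for $Q/\Lambda$ yields
$$0<(1-b)\chi(x_2)x_1^{-2}\le-\frac1{3\mu_1}+\lambda(u-\bar u_1)(\bar u_1-\bar u_2).$$
Since $0<\bar u_2<\bar u_1$, this forces $u>\bar u_1$. The right-hand side is then at most
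$$-\frac1{3\mu_1}+\lambda(u-\bar u_1)\bar u_1=m(\lambda)u-1\le\frac{u}{1-\alpha}-1 .$$
Thus $x_1<\alpha$, which means $\alpha=1/2$. As in Case 1 of Section \ref{pofat}, $x\in\K$ gives
$\chi(x_2)x_1^{-2}>2$ and $2u-1<0.2$, so that $b>0.9$. Now $x_1^{-2}<6$ and
$1/\mu_1+1/\mu_2\ge4$. For this value of $x_1$ and all $x_2\in[b,1]$ we therefore have
$$\frac{\partial^2(h-Q)}{\partial x_2^2}\le\frac{36}{b^4}-\frac{8}{3(1-b)^2}<0 .$$
So $h-Q$ is concave in $x_2$ and non-negative at both ends, contradicting $\Lambda>1$. Hence $\xi$
is $D$-optimal.

Any $D$-optimal design $\xi'$ satisfies $\int t(1-t)\pi^2d\xi'=0$, and is thus supported by contact
points on the two lines. By \eqref{par} these are the four points in \eqref{des4}, whose masses are
determined by $\mu_j$ and $\bar u_j$.\eop

\subsection{Proof of Theorem \ref{copt}}

The function $1/\pi$ has a positive definite Hessian and is strictly decreasing in each coordinate.
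Define
$$F(r)=\frac{r+c_0}{\pi(x^+(r))}+\frac{r}{\pi(x^-(r))},\qquad r\ge r_0 ,$$
where $F(r_0)=\infty$ is allowed. Differentiation gives $F'(r)=\Psi(x^+(r))+\Psi(x^-(r))$, which
tends to $2$ as $r\to\infty$. The second derivative of $r\mapsto r/\pi(\one-v/r)$ is
$r^{-3}v^T\nabla^2(1/\pi)v$. Hence $F$ is strictly convex, unless $c^+=c^-=0$, in which case
$F'=2$. In both cases $F'$ has at most one zero and $r^*$ is the unique minimiser of $F$.

We now use the argument of \citet{elf}. Let $\xi$ be a design with
$c\in\mathrm{Range}(\tilde M(\xi))$, let $x^{(j)}$ be its support points with $\pi(x^{(j)})>0$, and
let $\omega_j$ be their masses. By the Gauss--Markov theorem,
\begin{equation}\label{gm}
c^T\tilde M^-(\xi)c=\min\Big\{\sum_j\frac{\beta_j^2}{\omega_j\pi(x^{(j)})^2}:\
\sum_j\beta_j\binom{1}{u^{(j)}}=c\Big\}.
\end{equation}
Let $\beta$ attain the minimum, and put $r=\sum_j\beta_j^-$ and $v^\pm=\sum_j\beta_j^\pm u^{(j)}$,
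where $\beta_j^\pm$ are the positive and negative parts of $\beta_j$. Then $\sum_j\beta_j^+=r+c_0$
and $v^+-v^-=c^+-c^-$, so that $v^\pm\ge c^\pm$ componentwise. As $u_i^{(j)}\le1-a_i$, this implies
$r\ge r_0$. The Cauchy--Schwarz inequality, Jensen's inequality and monotonicity give
$$\{c^T\tilde M^-(\xi)c\}^{1/2}\ge\sum_j\frac{|\beta_j|}{\pi(x^{(j)})}
\ge\frac{r+c_0}{\pi\big(\one-\frac{v^+}{r+c_0}\big)}+\frac{r}{\pi\big(\one-\frac{v^-}{r}\big)}
\ge F(r)\ge F(r^*).$$
Equality in the first step requires that the $\omega_j$ add up to $1$ and are proportional to
$|\beta_j|/\pi(x^{(j)})$. In the second step it requires that at most one $\beta_j$ is positive and
at most one is negative. In the last two steps it requires $v^\pm=c^\pm$ and $r=r^*$. So only the
design of the theorem can attain the bound. It does attain it, as is seen by inserting the
coefficients $r^*+c_0$ and $-r^*$ into \eqref{gm}.\eop

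\end{document}
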